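# Fast Rotations for kd-tree Search: FastFood Is Safe, Circular Convolution Is Not

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kd-tree built on a fast approximate rotation of $n$ points in $\mathbb R^d$ routes a query in $O(d\log d+\log n)$ time. Ram & Sinha [17] proposed two such rotations, randomized circular convolution and FastFood, and stated that both give the failure probability of a randomized partition tree. Their argument uses only that each splitting direction is Gaussian. We ask whether the tree can detect the dependence between the directions, and find that the two rotations give opposite answers. With circular convolution there are data sets, in arbitrarily high dimension, on which the search succeeds with probability $n^{-\Omega(1)}$, while a randomized partition tree succeeds with probability $1-o(1)$. With FastFood the two failure probabilities differ by $d^{-\Omega(1)}$ on every data set, once $d$ exceeds a fixed power of $\log n$. One extra Hadamard transform repairs circular convolution.

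## KEYWORDS

nearest-neighbor search; space-partitioning trees; structured random matrices; Gaussian comparison

## 1 MAKING FAST ROTATIONS SAFE

We consider exact Euclidean nearest-neighbor search with a single root-to-leaf descent of a tree. The randomized partition tree (`RPTree`) of Dasgupta & Sinha [6] splits each cell at a random fractile along a fresh Gaussian direction. It rarely misses a neighbor that is much closer to the query than the other points, but a descent costs $O(d\log n)$. Ram & Sinha [17] reduce this to $O(d\log d+\log n)$ by building a kd-tree on a circular convolution of the data (`RC:KDTree`) or on its FastFood transform (`FF:KDTree`). Their Theorems 2 and 3 state that accuracy is unchanged. A recent system for oblivious search adopts the circulant variant and appeals to this connection [11].

The analysis of `RPTree` needs each direction to be Gaussian *given the current cell*. The proofs in [17] show that it is Gaussian unconditionally. The difference can be large. A cell at depth $t$ holds an $e^{-\Theta(t)}$ fraction of the data, selected by the same random numbers that produce the next direction. The tree may therefore collect exactly those rare points on which the rotation behaves badly.

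We determine whether this happens in high dimension. Our results are as follows:

- `RC:KDTree` does not have the `RPTree` guarantee. It can find the nearest neighbor with probability only $n^{-\Omega(1)}$ when every other point is $e^{\Omega(\sqrt{\log n})}$ times farther away. This disproves Theorem 2 of [17].
- For $d\ge(\log n)^{O(1)}$, `FF:KDTree` has the failure probability of `RPTree` up to $d^{-\Omega(1)}$, and obeys its failure bound up to a constant factor. Nothing is assumed about the rank, spread or distribution of the data.
- The same holds for circular convolution preceded by one randomized Hadamard transform, with the same asymptotic query time.

Section 2 reviews earlier work and fixes notation. Section 3 contains the results and proofs, using a fact about Gaussian polytopes proved in Appendix A. Section 4 discusses limitations.

## 2 SEARCH WITH DEPENDENT DIRECTIONS

Most guarantees for fast Gaussian-like transforms concern pairs of points. Examples are distances [1], kernel values [10, 12] and Hamming distances between sign patterns [7, 18]. Dirksen & Stollenwerk [7] show that circulant binary embeddings fail without random column signs. Our counterexample applies with the signs present.

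The closest positive result is due to Choromanski et al. [4]. They compare structured and Gaussian matrices for computations that act on a fixed subspace of small dimension, and they name random projection trees on low-dimensional data as an application. In our setting the data may span $\mathbb R^d$. All the projections together then reveal the structure of the matrix, and each threshold depends on every point in its cell. Bazzani & Dasgupta [2] prove lower bounds for unrotated kd-trees on product distributions, which do not involve dependent directions. We know of no earlier proof or disproof of the `RPTree` guarantee for these two trees on general data.

### 2.1 Tree construction and search

Let $S$ consist of $n$ distinct points and let $q\notin S$. The trees commute with translations, so we take $q=0$. Let $p^*=p_{(1)},p_{(2)},\dots$ be the points in order of distance from $q$. The leaf size $n_0$ satisfies $25\le n_0<n$.

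A linear preconditioner has rows $w_1,w_2,\dots$, indexed cyclically. A node at level $t\ge1$ with $m>n_0$ points draws $\beta\sim\mathcal U(1/4,3/4)$. Its *pivot* is the point of rank $\lceil\beta m\rceil$ along $w_t$, and its threshold $v$ is the pivot's projection. Points with $w_t^\top x\le v$ go left, and the others go right. We write $\mathrm{err}$ for the probability of a *miss*, meaning that the leaf of $q$ does not contain $p^*$. Along the path of $q$, `RPTree` is the case of independent rows $w_t\sim\mathcal N(0,I)$.

If $m\ge25$ and $\beta\in[0.24,0.76]$, both children have between $m/5$ and $4m/5$ points. Hence the depth is at most $T=\lceil5\ln n\rceil$.

Table 1 lists the preconditioners. Here $D,D'$ are diagonal matrices of random signs, $G$ is diagonal with standard Gaussian entries, $\Pi$ is a uniform permutation matrix, and $\gamma\sim\mathcal N(0,I)$. All are independent. The matrix $H$ is the orthogonal Walsh–Hadamard matrix, and $d$ is a power of two whenever $H$ is used. Up to a shift of indices, $(x\circledast\gamma)_t=\sum_jx_j\gamma_{j-t}$, with indices modulo $d$. Every row is marginally $\mathcal N(0,I)$, so ties between distinct points have probability zero.

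**Table 1: Preconditioners. Each can be applied in $O(d\log d)$ time.**

| Method | Preconditioner | `RPTree` guarantee in high dimension |
|---|---|---|
| `RC:KDTree` [17] | $Dx\circledast\gamma$ | Fails (Theorem 1) |
| `FF:KDTree` [17] | $\sqrt d\,HG\Pi HDx$ | Holds (Theorem 3) |
| `HC:KDTree` (matrix from [4]) | $D'HDx\circledast\gamma$ | Holds (Theorem 3) |

### 2.2 The guarantee for `RPTree`

Define
$$\Phi_m=\frac1m\sum_{i=1}^m\frac{\|q-p_{(1)}\|}{\|q-p_{(i)}\|},\qquad \Psi=\sum_{i\ge0:\ 2^in_0\le n}\Phi_{2^in_0}.$$
This is the potential function of [6], with the term $i=1$ included to account for the rounding of fractiles. Note that $\Phi_m$ is nonincreasing, $m\Phi_m$ is nondecreasing, and $\Psi\ge1/n$.

By Corollary 2 of [6], a fresh Gaussian direction places $x$ strictly between $q$ and $p^*$ with probability at most $\|q-p^*\|/(2\|q-x\|)$. A split separates $q$ from $p^*$ only if its pivot is such a point or is $p^*$. If $\beta$ has any density bounded by 2, each rank has probability at most $2/m$. So for a fresh direction and a cell of size $m$ containing $p^*$,
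$$\Pr(\text{the split separates }q\text{ from }p^*)\le2\Phi_m.\tag{1}$$
At most four cell sizes on a path lie in one dyadic range. Therefore $\mathrm{err}_{\rm RP}\le8\Psi$.

## 3 FAST ROTATION + kd-TREE

We first describe the hard instance for circular convolution, then the device used to analyze FastFood. The formal guarantees follow in Section 3.3.

### 3.1 Circular convolution + kd-tree

Suppose $Dx$ is a smooth bump. Then consecutive coordinates of $Dx\circledast\gamma$ have few degrees of freedom, and can all be tiny at once. Such a point is far from $q$ but is hard to separate from it. We include enough signs and shifts of a bump that some of them always behave this way.

For an integer $r\ge1$, set
$$L=200r,\quad \ell=20000r^2,\quad \delta=\ell e^{-r},\quad \Delta=2(\ell+1)\delta,\quad M=\lceil e^{\ell/2}\rceil.$$
Let $f=(f_0,\dots,f_{k-1})$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,L-1\}$. Its length satisfies $k\le\ell/100$. The *base points* are
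$$x_{b,\sigma}=\sum_{j<k}\sigma_jf_j\,e_{3\ell b+j}+\delta\,e_{3\ell b+2\ell},\qquad 1\le b\le M,\quad \sigma\in\{\pm1\}^k,$$
where $e_j$ is the $j$-th coordinate vector. The set $S$ consists of $p^*=10\Delta\,e_{3\ell(M+1)+2\ell}$ and $n-1$ distinct points $c\,x_{b,\sigma}$ with $c\in[1,2]$, divided as evenly as possible among the base points.

### 3.2 FastFood + kd-tree

Write $P_V$ and $P_V^\perp$ for the orthogonal projections onto a subspace $V$ and its complement. Let $U_k$ be the set of unit vectors $P_V^\perp x/\|P_V^\perp x\|$, where $V$ is spanned by at most $k$ points of $S$ and $x\in S\setminus V$. Then $|U_k|\le(n+1)^{k+1}$.

We call $w_1,\dots,w_T$ *$(k,\eta)$-decorrelated* if they are jointly Gaussian, each is $\mathcal N(0,I)$, and
$$\big|\mathbb E\,(w_s^\top y)(w_t^\top y')\big|\le\eta\qquad\text{for all }s\ne t\text{ and }y,y'\in U_k.$$
Such rows look independent on any few data points. To exploit this, we simulate the descent of $q$ using a few uniform samples from each cell. Plain rejection sampling would inspect too many points, so we use smooth proposal weights. The simulation is used only in the analysis.

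Fix an integer $B\ge T^2$ that exceeds a large absolute constant, and put $\lambda=B^{231}$. A *box* is a list of pivots $p_1,\dots,p_t\in S$ and signs $\sigma_1,\dots,\sigma_t$, with $t\le T$. Its *cell* consists of the $x\in S$ with $\sigma_sw_s^\top(x-p_s)\ge0$ for all $s\le t$, where the inequality is strict if $\sigma_s=+1$.

> **Algorithm 1: `SampleCell`.** The input is a box with a nonempty cell and a subspace $V$ containing its pivots. Repeat the following until a point is returned.
>
> 1. For $x\in S\cap V$, set $\omega(x)=\mathbb I(x\in\text{cell})$. For $x\in S\setminus V$, set
> $$\omega(x)=\Big(1+\frac1T\sum_{s\le t}\exp\Big(-\frac{\lambda\sigma_sw_s^\top(x-p_s)}{\operatorname{dist}(x,V)}\Big)\Big)^{-1}.$$
> 2. Draw $x$ with probability proportional to $\omega(x)$, and replace $V$ by $V+\operatorname{span}(x)$.
> 3. If $x$ is in the cell, return it with probability $1/(2\omega(x))$.

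Members of the cell have weight in $[1/2,1]$, and in every round each is returned with the same probability. So for any fixed rows the output is exactly uniform on the cell. The normalization by $\operatorname{dist}(x,V)$ sharpens the weights around points already drawn. This is what removes any dependence on the spread of $S$.

### 3.3 Accuracy of the fast kd-trees

**Theorem 1.** *There are absolute constants $c,N_0>0$ with the following property. If $N=\min(d,n/n_0)\ge N_0$, there are $n$ points in $\mathbb R^d$ and a query $q$ such that*

1. $\|q-p^*\|\le e^{-c\sqrt{\ln N}}\|q-x\|$ *for every other point $x$, and*
2. `RC:KDTree` *finds $p^*$ with probability at most $N^{-c}$.*

On this instance $\Psi\le2/n_0+\log_2(2n/n_0)\,e^{-c\sqrt{\ln N}}$. For example, take $n_0=\lceil\sqrt n\rceil$ and any $d\ge\sqrt n$. One `RPTree` then fails with probability $e^{-\Omega(\sqrt{\log n})}$, while a forest of circulant trees needs $n^{\Omega(1)}$ members to succeed with constant probability.

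*Proof.* Use the instance of Section 3.1 with the largest $r$ such that $\ell\le\ln N$. Then $\ell=\Theta(\ln N)$, and the instance fits in $\mathbb R^d$. Every point other than $p^*$ has norm at least $\|f\|\ge k^{-1/2}$. Since $10\Delta\sqrt k=O(r^5e^{-r})$, part 1 follows.

Condition on $D$, and let $x_b$ be the base point of block $b$ whose signs agree with $D$. For $t\le\ell$,
$$w_t^\top x_b=Y_{b,t}+\delta g_{b,t},\qquad Y_{b,t}=\sum_jf_j\gamma_{3\ell b+j-t},$$
where the $g_{b,t}$ are independent standard Gaussians. The values $\zeta_t=w_t^\top p^*$ are independent $\mathcal N(0,100\Delta^2)$. The vectors $Y_b$, $g_b$ and $\zeta$ use disjoint entries of $\gamma$, so they are mutually independent.

*The bump is often tiny.* The vector $Y_b$ is distributed as $\ell$ entries of the circular convolution of $f$ with a standard Gaussian vector of length $2\ell$. At frequency $\pi j/\ell$, with $|j|\le\ell$, the Fourier transform of $f$ has modulus at most $\min\{1,(\ell/(L|j|))^r\}$. This is at most $e^{-r}$ when $|j|\ge300r$.

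The remaining frequencies span a real subspace of dimension below $600r$. The Gaussian coordinates in that subspace are all at most $e^{-r}$ in absolute value with probability at least $(e^{-2r})^{600r}=e^{-0.06\ell}$. Independently, the orthogonal component has squared norm at most $4\ell$ with probability at least $1/2$. On both events,
$$\|Y_b\|^2\le e^{-2r}(600r+4\ell)\le\delta^2.$$

*Many points follow any short sign pattern.* Call a point other than $p^*$ *quiet* if its first $\ell$ projections lie in $[-\Delta,\Delta]$. Fix $I\subseteq\{1,\dots,\ell\}$ with $|I|\le\ell/100$, and signs $(s_t)_{t\in I}$. Call block $b$ *good* if

- $\|Y_b\|\le\delta$,
- $s_tg_{b,t}\in(1,2]$ for $t\in I$, and
- $|g_{b,t}|\le\ell$ for the other $t\le\ell$.

A standard Gaussian lies in $(1,2]$ with probability above $e^{-2}$. So the blocks are good independently, each with probability at least $e^{-0.08\ell}/4\ge2e^{-0.1\ell}$. In a good block, every multiple of $x_b$ in $S$ is quiet and has sign $s_t$ at each $t\in I$. There are at least $n/(2M2^k)$ such multiples.

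Apply a Chernoff bound and a union bound over at most $3^\ell$ patterns. Except with probability $e^{-\ell}$,

$$\text{every pattern }(I,s)\text{ is matched by at least }ne^{-0.12\ell}\text{ quiet points.}\tag{2}$$

*Removing quiet points endangers $p^*$.* Consider a level $t\le\ell$ at which the cell of $q$ contains $p^*$ and is split at rank $j$. Let $a_1<\dots<a_{m-1}$ be the projections of its other points. The threshold $v$ is the median of $a_{j-1},\zeta_t,a_j$. Call the level *critical* if
$$\text{(a) }\ 0\le a_j\le\Delta,\qquad\text{or}\qquad\text{(b) }\ a_{j-1}<0\ \text{ and }\ a_j\ge-\Delta.$$
Suppose a quiet point with projection $a$ is separated from $q$. Either $0\le v<a$, which gives (a), or $a\le v<0$, which gives (b). So quiet points are lost only at critical levels.

In case (a), $\zeta_t>\Delta$ causes a miss. In case (b), $\zeta_t<-\Delta$ causes a miss. Criticality is determined by the other points' projections, the fractiles and $\zeta_1,\dots,\zeta_{t-1}$. Hence each critical level causes a miss with conditional probability at least $1/3$. The probability that $p^*$ survives $\ell/100$ critical levels is at most $(2/3)^{\ell/100}$.

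Finally, suppose (2) holds and the search succeeds with fewer than $\ell/100$ critical levels. Let $I$ be these levels, with $s_t=+1$ where $q$ goes right and $s_t=-1$ where it goes left. Quiet points matching this pattern follow $q$ at every level up to $\ell$. There are at least $ne^{-0.12\ell}>n_0$ of them, so all $\ell$ splits take place. But the cell then has at most $(4/5)^\ell n<ne^{-0.12\ell}$ points, a contradiction. The success probability is therefore at most $e^{-\ell}+(2/3)^{\ell/100}\le N^{-c}$. □

**Theorem 2.** *Let $B\ge T^2$ be an integer exceeding a sufficiently large absolute constant. A tree whose first $T$ rows are $(B^{14},B^{-500})$-decorrelated satisfies*
$$|\mathrm{err}-\mathrm{err}_{\rm RP}|\le1/B\qquad\text{and}\qquad\mathrm{err}\le13\Psi.$$

*Proof.* Put $K=B^7$, $\kappa=B^{-3}$ and $\varepsilon=B^{-2}$. The simulation starts with the empty box, the subspace $V=\operatorname{span}(p^*)$, and a size estimate $\hat m=n$. While $\hat m>(1-\varepsilon)(n_0+\frac12)$, and for at most $T$ levels, it does the following.

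1. Obtain $K$ samples from `SampleCell`, keeping $V$ between calls.
2. Draw an integer $J$ uniformly from $[(\frac14-\kappa)K,(\frac34+\kappa)K]$. Take the $J$-th smallest sample along $w_t$ as the pivot.
3. Stop with a miss if the pivot separates $q$ from $p^*$. Otherwise move to the side of $q$, and multiply $\hat m$ by the fraction of samples on that side.

*The simulation tracks the tree for any fixed rows.* Represent the samples at a level as the points of ranks $\lceil u_im\rceil$, with independent uniform $u_i\in(0,1)$. The pivot then has rank $\lceil\beta'm\rceil$, where $\beta'=u_{(J)}$. If $\mathcal J$ is the range of $J$, the density of $\beta'$ at $b$ is
$$\frac K{|\mathcal J|}\Pr\big(1+\mathrm{Bin}(K-1,b)\in\mathcal J\big).$$
This is at most 2 everywhere. By Hoeffding's inequality it is at least $2/(1+7\kappa)$ on $[\frac14,\frac34]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [13], the empirical distribution function of the $u_i$ is uniformly within $\kappa$ of the true one at all levels, except with probability $2Te^{-2K\kappa^2}=2Te^{-2B}$. On this event, induction on the level gives three facts: $\beta'\in[0.24,0.76]$, every cell that is split has $m\ge25$, and $|\hat m/m-1|\le\varepsilon$. The last holds because each level contributes relative error at most $5\kappa$.

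So the simulation splits every cell it reaches with $m>n_0$. It may also split one *borderline* cell, with $(1-2\varepsilon)(n_0+\frac12)<m\le n_0$. This range contains at most $5\varepsilon n_0$ integers. A split of a cell larger than $n_0$ therefore produces a borderline cell with probability at most $20\varepsilon$.

Let $P_{\rm tree}$ and $P_{\rm sim}$ be the two miss probabilities for fixed rows. Comparing the densities of the fractiles gives
$$P_{\rm tree}\le(1+7\kappa)^T\big(P_{\rm sim}+2Te^{-2B}\big),\tag{3}$$
$$|P_{\rm tree}-P_{\rm sim}|\le T\big(7\kappa+20\varepsilon+2e^{-2B}\big)=O(B^{-3/2}).\tag{4}$$
For independent rows, (1) applies to the simulation. A borderline cell has $m\ge n_0/2$, so it contributes at most $4\Phi_{n_0}\le4\Psi$. Thus
$$\mathbb E_{\rm ind}P_{\rm sim}\le12\Psi+2Te^{-2B}.\tag{5}$$

*The simulation cannot distinguish the two laws of the rows.* Abort it if it needs $B^{14}$ draws in total. Since $TKB^6<B^{14}$, Lemma 1 shows that with independent rows it aborts with probability at most $e^{-B/2}+TKe^{-B}\le e^{-B/3}$. By Lemma 2, it aborts with probability at most $3e^{-B/3}$ with decorrelated rows.

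Now apply Lemma 2 to the event of a miss. The expectation of $P_{\rm sim}$ under either law is at most $1+B^{-2}$ times its expectation under the other, plus $4e^{-B/3}$. With (4) this gives the first claim. With (3), (5) and $\Psi\ge1/n\ge e^{-\sqrt B}$ it gives the second. □

**Theorem 3.** *There are absolute constants $C,c>0$ such that, whenever $d\ge(\ln n)^C$, both* `FF:KDTree` *and* `HC:KDTree` *satisfy*
$$|\mathrm{err}-\mathrm{err}_{\rm RP}|\le d^{-c}\qquad\text{and}\qquad\mathrm{err}\le14\Psi$$
*for every data set and query.*

*Proof.* Take $B=\lfloor d^{1/2000}\rfloor$, which meets the requirements of Theorem 2 when $C$ is large. Put $k=B^{14}$, $\eta=B^{-500}\ge d^{-1/4}$ and $L=d^{1/6}$. Then $|U_k|\le\exp(d^{1/100})$.

For a unit vector $y$, write $\tilde y=HDy$. As in [1], Hoeffding's inequality gives $\|\tilde y\|_\infty^2\le2L/d$ except with probability $2de^{-L}$. Fix a $D$ for which this holds on all of $U_k$. Given the signs and the permutation, the rows of either preconditioner are jointly Gaussian, and each is $\mathcal N(0,I)$. It remains to bound the covariances for $s\ne t$.

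For FastFood, the covariance of $w_s^\top y$ and $w_t^\top y'$ is $\sum_j\chi_j\tilde y_j\tilde y'_j$. Here $\chi$ is a random permutation of the entrywise product of two distinct rows of $\sqrt dH$, so it is a uniformly random balanced sign vector. By Hoeffding's inequality for sampling without replacement [8], the sum exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2d/(16L^2))$.

For `HC:KDTree`, the covariance is $\sum_jD'_jD'_{j+a}\tilde y_j\tilde y'_{j+a}$ with $a=t-s\not\equiv0\pmod d$. It has mean zero, and flipping one sign changes it by at most $8L/d$. The bounded differences inequality gives the tail bound $2\exp(-\eta^2d/(32L^2))$.

By a union bound, the rows are conditionally $(k,\eta)$-decorrelated except with probability $\exp(-\Omega(d^{1/6}))\le\min(1/n,1/B)$. Theorem 2 completes the proof. □

**Lemma 1.** *For independent rows, the following holds except with probability $e^{-B/2}$ over the rows. For every box with a nonempty cell and every starting $V$ containing its pivots,* `SampleCell` *stops within $B^6$ draws with probability at least $1-e^{-B}$.*

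*Proof.* The empty box is immediate. There are at most $(T+1)(2n)^T\le e^{B/3}$ boxes, so fix one with $t\ge1$. Let $V_0$ be the span of its pivots and $P=P_{V_0}^\perp$. Define the margin
$$M(x)=\min_{s\le t}\sigma_sw_s^\top(x-p_s).$$

The vector $z=t^{-1/2}\sum_s\sigma_sPw_s$ is standard Gaussian in $V_0^\perp$. It is uncorrelated with, and hence independent of, the vectors $\sigma_sw_s-t^{-1/2}z$. Given those vectors,
$$-M(x)=c_x-t^{-1/2}(Px)^\top z$$
for constants $c_x$. Thus all the margins are affine functions of one Gaussian vector.

Let $m\ge1$ be the size of the cell. At most $m$ points have $M(x)>0$. Apply Lemma 3, together with the bound on a one-dimensional Gaussian density. Except with probability $(5n+4)e^{-B}$, both of the following hold.

- There is a subspace $V^*\supseteq V_0$ of dimension at most $4B^2$ such that $-M(x)\ge B^{-226}\operatorname{dist}(x,V^*)$ for all but $2B^4m$ *exceptional* points.
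- $|M(x)|\ge e^{-B}\|Px\|/\sqrt T$ for every $x\in S$.

The union bound over boxes costs at most $e^{-B/2}$. Fix rows for which these statements hold. Classify each draw $x$ by the first case that applies, using the current $V$:

1. $x$ is in the cell or is exceptional.
2. $-M(x)>(2B/\lambda)\operatorname{dist}(x,V)$.
3. Neither of the above.

Points of $V$ outside the cell have weight zero, so draws of types 2 and 3 lie outside $V$. A point of type 2 has weight at most $Te^{-2B}$, so each draw has type 2 with probability at most $2nTe^{-2B}$. Given the past and given that a draw has type 1, it is accepted with probability at least $(m/2)/(m+2B^4m)\ge1/(6B^4)$.

We claim that there are fewer than $R=B^4$ draws of type 3. Suppose $x_1,\dots,x_R$ are such draws, made with current subspaces $V_1,\dots,V_R$. Put $y_j=Px_j/\operatorname{dist}(x_j,V_j)$. The earlier $y_i$ lie in $V_j$, and $\operatorname{dist}(y_j,V_j)=1$. Hence the singular values of the matrix $[y_1,\dots,y_R]$ have product at least 1.

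On the other hand, $0\le-M(x_j)\le(2B/\lambda)\operatorname{dist}(x_j,V_j)$. The two statements above then give $\operatorname{dist}(y_j,V^*)\le B^{-3}$ and $\|y_j\|\le e^B$. So every singular value is at most $B^2e^B$, and all but $4B^2$ of them are at most $\sqrt R\,B^{-3}\le1/e$. Their product is at most $(B^2e^B)^{4B^2}e^{4B^2-B^4}<1$, which proves the claim.

Consequently, $B^6$ unsuccessful draws include either a draw of type 2 or $B^6/2$ rejected draws of type 1. This has probability at most $2nTB^6e^{-2B}+e^{-B^2/12}\le e^{-B}$. □

The next lemma is a multiplicative form of Slepian's Gaussian interpolation for smooth functions (see [3]). A *transcript* of the aborted simulation lists its draws, acceptances, indices $J$ and comparison outcomes.

**Lemma 2.** *Consider independent rows and $(B^{14},B^{-500})$-decorrelated rows. The probability of any set of transcripts under either law is at most $1+B^{-2}$ times its probability under the other, plus $e^{-B}$.*

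*Proof.* Put $k=B^{14}$ and $\eta=B^{-500}$. Call a smooth function $F\ge0$ *$\Lambda$-tame* if
$$\sum_i|\partial_iF|\le\Lambda F\qquad\text{and}\qquad\sum_{i,j}|\partial_i\partial_jF|\le\Lambda^2F.$$
Nonnegative linear combinations preserve the parameter, products add the parameters, and taking the reciprocal of a positive function at most doubles the parameter.

Fix a transcript, and let $V$ be the span of $p^*$ and all its draws. Gram–Schmidt gives an orthonormal basis of $V$ inside $U_k$. Let $\xi$ list the projections of the $T$ rows on this basis. It has at most $Q=B^{15}$ entries. Let $Y$ list the values $w_s^\top P_V^\perp x/\operatorname{dist}(x,V)$ for $s\le T$ and $x\in S\setminus V$.

Given the rows, the transcript has probability $A(\xi)F_\xi(Y)$. The factor $A$ collects the weights of the drawn points, the probabilities of the coin tosses, and the indicators of the comparisons. The factor $F_\xi$ is the product, over all draws, of $1/\sum_x\omega(x)$. Whenever $A(\xi)>0$ each of these sums is at least 1, because $p^*$ has weight 1.

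Fix such a $\xi$. In a weight computed with a subspace $V'\subseteq V$, each exponent is affine in at most one entry of $Y$. Its slope has absolute value $\lambda\operatorname{dist}(x,V)/\operatorname{dist}(x,V')\le\lambda$. So each weight is $2\lambda$-tame, and $F_\xi$ is $\Lambda$-tame with $\Lambda=4k\lambda=4B^{245}$.

With independent rows, $\xi\sim\mathcal N(0,I)$ and $Y=Y^0$ is independent of $\xi$. With decorrelated rows, $\xi$ has covariance $I+E$ with $\|E\|\le Q\eta$, and the entries of $\operatorname{Cov}(Y,\xi)$ are at most $\eta$ in absolute value. Gaussian regression gives $Y=R\xi+Y^1$, where $Y^1$ is independent of $\xi$. The rows of $R$ have norm at most $2\eta\sqrt Q$, and the covariances of $Y^1$ and $Y^0$ differ entrywise by at most $\eta+2Q\eta^2\le2\eta$.

Restrict to $\|\xi\|_\infty\le L=B^8$. Passing between the two laws changes the logarithm of the transcript's probability in three ways.

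- The log-densities of $\xi$ differ by at most $2Q^2L^2\eta$.
- The shift $R\xi$ changes $\ln F_\xi$ by at most $\Lambda\|R\xi\|_\infty\le2\Lambda QL\eta$.
- For independent $Y^0,Y^1$, let $\varphi(\theta)=\mathbb EF_\xi(\sqrt\theta\,Y^1+\sqrt{1-\theta}\,Y^0)$. Gaussian integration by parts gives $|\varphi'|\le\eta\,\mathbb E\sum_{i,j}|\partial_i\partial_jF_\xi|\le\eta\Lambda^2\varphi$. So $\ln\varphi$ changes by at most $\eta\Lambda^2$.

The total is $O(B^{-10})$. Now sum over the transcripts. Under either law, the mass excluded by the restriction is at most
$$\Pr\Big(\max_{t\le T,\ y\in U_k}|w_t^\top y|>L\Big)\le2T(n+1)^{k+1}e^{-L^2/2}\le e^{-B}.\qquad\square$$

## 4 CONCLUDING REMARKS

Gaussian marginals are not enough to give a kd-tree the accuracy of `RPTree`. Joint Gaussianity with small correlations on the spans of a few data points is enough. FastFood has this property, and circular convolution acquires it after one Hadamard transform.

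The results are asymptotic. The hard instance is adversarial and very large, so it does not conflict with the experiments in [17]. The exponent $C$ that our proof gives in Theorem 3 is enormous, and we do not know its true value. We make no claim when $d$ is below the depth of the tree, where even a dense rotation must reuse directions. It also remains open whether `RC:KDTree` can fail in high dimension when the distance gap is polynomial in $n$.

## A GAUSSIAN POINTS IN POLYTOPES

Nazarov showed that a polytope with $n$ facets has Gaussian surface area $O(\sqrt{\log n})$ (see [9]). This keeps a Gaussian point away from the boundary, but only with polynomially small failure probability. The union bound in Lemma 1 needs an exponentially small one. We obtain it by setting aside a few facet directions. The proof borrows repeated conditioning from correlation rounding [16] and random sampling of constraints from Clarkson & Shor [5].

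Throughout, $\nu$ is the standard Gaussian measure in any finite dimension, $z\sim\nu$, and $s_i(z)=c_i-a_i^\top z$ for $i=1,\dots,n$. The integer $B$ exceeds a large absolute constant, $n\le e^B$, and $r=10^{-3}$.

**Lemma 3.** *Let $N(z)$ be the number of $i$ with $s_i(z)<0$. Except with probability $4(n+1)e^{-B}$, there is a subspace $V$, spanned by at most $3B^2$ of the $a_i$, such that*
$$s_i(z)\ge B^{-225}\operatorname{dist}(a_i,V)\tag{6}$$
*for all but $B^4(N(z)+1)$ indices $i$.*

*Proof.* Let $K=\{z:s_i(z)\ge0\text{ for all }i\}$. We first show that
$$\Pr\big(z\in K\text{, and no such }V\text{ satisfies (6) for every }i\big)\le e^{-B}.\tag{7}$$

Assume $\nu(K)>0$, condition on $z\in K$, and reveal information in steps. The state consists of a subspace $V$, the value $P_Vz$, and numbers $b_i\ge0$. Initially $V=0$ and all $b_i=0$. The *slack* of an index with $a_i\notin V$ is $(s_i(z)-b_i)/\operatorname{dist}(a_i,V)$.

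We maintain that, given the past, $P_V^\perp z$ is a standard Gaussian conditioned on the polytope where all slacks are nonnegative. Let $\pi$ be the Gaussian measure of that polytope in $V^\perp$. To *pin* $j$ is to add $a_j$ to $V$ and reveal the new coordinate $\xi$ of $z$. Write $\pi'$ for the value of $\pi$ after a step.

*Thin step.* If some slack has conditional mean below $r$, pin its index. Let $p$ be the conditional density of $\xi$ relative to $\mathcal N(0,1)$, so that $\pi'=\pi p(\xi)$. By Markov's inequality, $\xi$ lies in a known interval of length $\sqrt r$ except with probability $\sqrt r$. Cauchy–Schwarz on this interval and on its complement gives
$$\mathbb E\,\pi'^{-1/2}=\pi^{-1/2}\int\sqrt p\,d\nu\le2r^{1/4}\pi^{-1/2}\le e^{-1}\pi^{-1/2}.$$

*Test step.* Otherwise, test whether all slacks are at least $h=B^{-225}$. If so, (6) holds for every $i$, and we stop with success. If not, reveal the first index $j$ with a smaller slack. Add $h\operatorname{dist}(a_i,V)$ to $b_i$ for each $i<j$, and then pin $j$. This preserves the invariant. Let $K_j$ be the part of the current polytope on which $j$ is the first such index. By Jensen's inequality and Cauchy–Schwarz,
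$$\mathbb E\big[\pi'^{-1/2};\text{ test fails}\big]=\frac1\pi\sum_j\int\nu(K_j\mid\xi)^{1/2}d\nu(\xi)\le\frac1\pi\sum_j\nu(K_j)^{1/2}\le\sqrt{n/\pi}.$$

Let $u$ count thin steps and let $v$ count failed tests. Then $X=\pi^{-1/2}e^un^{-v/2}$, set to zero upon success, is a nonnegative supermartingale starting at $\nu(K)^{-1/2}$. Give up if $X>e^{2B}$ or $v=2B$. By the maximal inequality, the first event has unconditional probability at most $\nu(K)^{1/2}e^{-2B}$.

Until we give up, $\pi^{-1/2}e^u\le e^{2B}n^B\le e^{2B^2}$. So $\pi\ge e^{-4B^2}$, and there are at most $2B^2+2B\le3B^2$ pins. Lemma 4, with $4B^2$ in place of $B$, shows that each test succeeds with conditional probability at least $1/2$. The total probability of giving up is at most $e^{-2B}+4^{-B}\le e^{-B}$. This proves (7).

Now fix a value $N\in\{0,\dots,n\}$. Form a set $\mathcal R$ by keeping each index independently with probability $1/(N+1)$. Suppose $N(z)=N$ and the conclusion of the lemma fails at $z$. With probability at least $1/e$, the set $\mathcal R$ contains no violated constraint. For each of the at most $(n+1)^{3B^2}$ choices of $V$, it contains an index violating (6), except with probability $e^{-B^4}$.

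So with probability at least $1/4$ over $\mathcal R$, the event in (7) occurs for the subsystem $\mathcal R$. Such $z$ therefore have measure at most $4e^{-B}$. Summing over $N$ proves the lemma. □

**Lemma 4.** *Let the $a_i$ be unit vectors, let $K_h=\{z:s_i(z)\ge h\text{ for all }i\}$, and let $K=K_0$. Suppose $\nu(K)\ge e^{-B}$ and $\mathbb E[s_i(z)\mid z\in K]\ge r$ for all $i$. Then $\nu(K_h)\ge\nu(K)/2$ for $h=B^{-112}$.*

*Proof.* Put $\tau=B^{-2}$, $\delta=B^{-9}$ and $\rho=\delta^2$. For a probability vector $\mu$ on the indices, write $a_\mu=\sum_i\mu_ia_i$ and $s_\mu=\sum_i\mu_is_i$. Define
$$f(z)=\min\{s_\mu(z):\|a_\mu\|\le\rho\},$$
with $f=+\infty$ if no $\mu$ qualifies.

*Step 1: $\Pr(f(z)\le\rho)\le e^{-B}/2$.* Suppose not. The function $f$ is then finite and $\rho$-Lipschitz. By Gaussian concentration, it deviates from its mean by $2\rho\sqrt B$ in a given direction with probability at most $e^{-2B}$. Hence $\mathbb Ef\le\rho+2\rho\sqrt B$, and $f\le5\rho\sqrt B$ except with probability $e^{-2B}$.

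Write $z=\sqrt{1-\delta^2}\,z_0+\delta g$, with $z_0$ and $g$ independent standard Gaussians. Except with probability $2e^{-2B}$, we have $f(z_0)\le5\rho\sqrt B$ and also $\|P_Vz_0\|\le2B$ for all of the at most $(n+1)^B$ subspaces $V$ spanned by at most $B$ normals. Fix such a $z_0$, and let $\mu$ attain $f(z_0)$.

Let $b=\mathbb E[z\mid z\in K]$. Jensen's inequality gives $e^{\|b\|^2}\le e^{\|b\|^2/2}/\nu(K)$, so $\|b\|\le\sqrt{2B}$. Since $s_\mu(b)\ge r$,
$$a_\mu^\top z_0=s_\mu(b)+a_\mu^\top b-s_\mu(z_0)\ge r/2.$$
If $V$ is spanned by fewer than $B$ normals, splitting each $a_i$ along $V$ gives
$$a_\mu^\top z_0\le2B\Big(\rho+\sum_i\mu_i\operatorname{dist}(a_i,V)\Big).$$
The last sum is therefore at least $4\tau$. Since the distances are at most 1,
$$\mu\{i:\operatorname{dist}(a_i,V)\ge2\tau\}\ge2\tau.\tag{8}$$

Except with probability $e^{-2B}$ over $g$,
$$s_\mu(z)\le5\rho\sqrt B+2B\delta^2+2\delta\rho\sqrt B\le3B\delta^2.$$
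Let $\mathcal E$ be the event that this holds and $z\in K$. On $\mathcal E$, Markov's inequality shows that the indices with $0\le s_i(z)\le3B\delta^2/\tau$ have $\mu$-mass at least $1-\tau$. Call these indices *tight*.

Draw $B$ indices independently from $\mu$. On $\mathcal E$, (8) implies that with probability at least $\tau^B$ they are all tight and each normal is at distance at least $2\tau$ from the span of its predecessors.

Conversely, fix a sequence with this distance property. Over $g$, each $s_i(z)$ in the sequence has standard deviation at least $2\tau\delta$ given the earlier ones. So all are tight with probability at most $(B\delta/\tau^2)^B$. It follows that $\Pr(\mathcal E\mid z_0)\le(B\delta/\tau^3)^B=B^{-2B}$. Altogether $\nu(K)\le3e^{-2B}+B^{-2B}<e^{-B}$, a contradiction.

*Step 2: $\nu(K_{h_0})\ge\exp(-B^{74})$ for $h_0=\rho^2/4$.* By Step 1, the points $z\in K$ with $f(z)>\rho$ have measure at least $e^{-B}/2$. For such a $z$, let $\mu$ minimize $s_\mu(z)+\|a_\mu\|^2/2$ over all probability vectors. The minimum is at least $\rho^2/2$, whether or not $\|a_\mu\|\le\rho$. First-order optimality gives, for every $i$,
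$$s_i(z-a_\mu)=s_i(z)+a_i^\top a_\mu\ge s_\mu(z)+\|a_\mu\|^2\ge\rho^2/2.$$

Following Maurey [14], average $16\rho^{-4}=16B^{72}$ normals sampled from $\mu$. The mean squared distance of the average from $a_\mu$ is at most $\rho^4/16$. So some such average $v$ is within $\rho^2/4$ of $a_\mu$, and then $z\in v+K_{h_0}$.

There are at most $\exp(16B^{73})$ possible averages, each of norm at most 1. Cauchy–Schwarz applied to the shifted Gaussian density gives $\nu(v+K_{h_0})\le e^{1/2}\nu(K_{h_0})^{1/2}$. Hence
$$e^{-B}/2\le e^{16B^{73}+1/2}\,\nu(K_{h_0})^{1/2},$$
which proves the claim.

*Step 3.* For $\theta\in[0,1]$ we have $K_{\theta h_0}\supseteq(1-\theta)K+\theta K_{h_0}$. Log-concavity of Gaussian measure [15] gives
$$\nu(K_{\theta h_0})\ge\nu(K)^{1-\theta}\nu(K_{h_0})^\theta\ge\nu(K)\exp(-\theta B^{74}).$$
Take $\theta=B^{-75}$. The right side is then at least $\nu(K)/2$, and $\theta h_0\ge B^{-112}$. □
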